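# Polynomial-Time Search for the Largest-Magnitude Entry of a Factorized Tensor within a Quasi-Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding the top entries of a tensor from its CANDECOMP/PARAFAC (CP) factors is a basic step in using a factorization model. When the factors have mixed signs, the rank-one terms can cancel, and the guarantees of sampling and power methods degrade exponentially with the order $N$. We give a deterministic polynomial-time algorithm for rational factors of rank $R$ with arbitrary signs. It returns an entry whose magnitude is within a factor $(RN)^{O(\log^3R\,\log^2N)}$ of the largest magnitude. We extend it to the top-$t$ magnitudes and to a pool of $R$ candidates shared by all users. The algorithm also works for tensors given by commuting matrices. For that larger class, we show that no polynomial-time algorithm achieves a polynomial factor unless the Exponential Time Hypothesis fails. For CP tensors themselves, the factor $R^{1-\epsilon}$ is NP-hard, and we leave open whether some polynomial factor is achievable.

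## 1 Introduction

A factorization model describes exponentially many scores with few parameters, and applications usually need only the largest scores. In the CP model, a tensor $\mathcal X\in\mathbb R^{L_1\times\cdots\times L_N}$ is given by factor matrices $\boldsymbol A^{(n)}$ of size $L_n\times R$:

$$x_{\boldsymbol i}=\sum_{r=1}^R a^{(1)}_{i_1r}\cdots a^{(N)}_{i_Nr},\qquad \boldsymbol i=(i_1,\dots,i_N).\tag{1}$$

Lu, Hu and Zeng [2017] posed the problem of finding its top entries. Their Core$^k$ method uses $R^k$ compound nodes and, for nonnegative factors, draws $\boldsymbol i$ with probability proportional to $x_{\boldsymbol i}^k$. Since there are $\prod_nL_n$ entries, $k$ may have to grow linearly with $N$ before the large ones carry noticeable probability.

We ask how close to $\|\mathcal X\|_\infty=\max_{\boldsymbol i}|x_{\boldsymbol i}|$ one can get in polynomial time. An algorithm has *ratio* $\rho$ if it returns $\boldsymbol i$ with $|x_{\boldsymbol i}|\ge\|\mathcal X\|_\infty/\rho$. For nonnegative factors, maximizing each term separately gives ratio $R$. Learned factors, however, are usually signed. The individual terms can then be arbitrarily larger than their sum, and this argument gives nothing.

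We prove that the ratio

$$\rho=(RN)^{O(\log^3R\,\log^2N)}\tag{2}$$

is achievable in deterministic polynomial time (Theorem 1). It does not depend on the mode sizes or on the amount of cancellation. Throughout, the input is rational, time is measured in its bit length, and $R,N\ge2$.

The result holds for every *commuting representation* of size $R$,

$$x_{\boldsymbol i}=\boldsymbol\beta^TG_N(i_N)\cdots G_1(i_1)\boldsymbol\alpha,\tag{3}$$

where the $G_n(i)$ are pairwise commuting $R\times R$ matrices. Eq.(1) is the case $G_n(i)=\mathrm{diag}(\boldsymbol a^{(n)}_{i*})$ and $\boldsymbol\alpha=\boldsymbol\beta=\boldsymbol 1$. For commuting representations, we prove under the Exponential Time Hypothesis (ETH) that Eq.(2) cannot be replaced by any polynomial (Theorem 4). These are worst-case asymptotic results, and no practical speedup is claimed.

## 2 Related Work

Core$^k$ sampling extends diamond sampling for matrices [Ballard *et al.*, 2015]. Other methods use entrywise powers with rank truncation [Reynolds *et al.*, 2017; Grasedyck *et al.*, 2019] or beam search [Chertkov *et al.*, 2022]. Without truncation, the $k$-th absolute moment determines the maximum within $(\prod_nL_n)^{1/k}$; see also [Barvinok, 2002]. Sidiropoulos *et al.* [2022] showed that exact search is NP-hard already at rank two, and proposed gradient methods. To our knowledge, the published polynomial-time guarantees for signed factors are exponential in $N$ when $R$ is polynomial in $N$.

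Our relaxation is of the type used for quantum query algorithms and completely bounded norms [Barnum *et al.*, 2003; Gribling and Laurent, 2019]. To round it, we need a comparison of two tensor norms, which we prove in full in the form required. Related inequalities for commuting matrices appear in [Hartz *et al.*, 2021]. The proof borrows four classical ideas:

- the integral formula of Waelbroeck [1954], in the formalism of Andersson [2003];
- random projections of sets of small dimension [Sauer *et al.*, 1991];
- linearization of forms by generalized Clifford algebras [Childs, 1978];
- rank bounds from flattenings [Landsberg and Ottaviani, 2013].

## 3 Star Flows

We assume $\mathcal X\ne0$, which can be checked as in Section 6.

### 3.1 Routing A Flow

A *flow* is a family of real positive semidefinite $R\times R$ matrices $F_{n,i}$, for $n\in[N]$ and $i\in[L_n]$, such that

$$S_0=\boldsymbol\alpha\boldsymbol\alpha^T,\qquad \sum_iF_{n,i}=S_{n-1},\qquad S_n=\sum_iG_n(i)F_{n,i}G_n(i)^T.\tag{4}$$

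Its *value* is $\boldsymbol\beta^TS_N\boldsymbol\beta$. Maximizing the value is a semidefinite program.

In the CP case, entry $(r,r')$ of $F_{n,i}$ is the weight that the compound node $(r,r')$ routes through index $i$ of mode $n$. It is multiplied there by the Core$^2$ edge weight $a^{(n)}_{ir}a^{(n)}_{ir'}$. Routing everything along one tuple $\boldsymbol i$ gives value $x_{\boldsymbol i}^2$, so the optimum is at least $\|\mathcal X\|_\infty^2$.

### 3.2 Top Entry Extraction

Fixing one index at a time could lose the gap of the relaxation $N$ times. We instead shorten all modes at once, without changing the value of the flow.

For each $n$, consider the following system in scalars $c_i\ge0$:

$$\sum_ic_iF_{n,i}=S_{n-1},\qquad\sum_ic_iG_n(i)F_{n,i}G_n(i)^T=S_n.\tag{5}$$

It has $R(R+1)$ equations and the solution $c_i=1$. Hence it has a basic solution with at most $R(R+1)$ nonzero coordinates. The matrices $c_iF_{n,i}$ form a flow with the same $S_0,\dots,S_N$.

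We then *merge* neighboring modes. The merged mode has indices $(i,i')$ and matrices $G_{n+1}(i')G_n(i)$. This preserves the entries, the size $R$ and commutativity.

> **Algorithm 1** Search by star flows
>
> Given a commuting representation of $\mathcal X$.
>
> 1. **while** more than one mode remains **do**
> 2. &emsp;Compute a flow with at least half the optimal value.
> 3. &emsp;In each mode, find a basic solution of Eq.(5) and delete the indices with $c_i=0$.
> 4. &emsp;Merge the modes in consecutive pairs, leaving at most one unpaired.
> 5. **end while**
> 6. Evaluate the remaining entries and return the tuple of largest magnitude.

### 3.3 Theoretical Analysis

Let $\|\mathcal X\|_\pi$ be the minimum of $\sum_s\gamma_s$ over all finite decompositions

$$x_{\boldsymbol i}=\sum_s\gamma_s\prod_nu_s^{(n)}(i_n),\qquad\gamma_s>0,\quad u_s^{(n)}(i)\in\mathbb C,\quad|u_s^{(n)}(i)|\le1.\tag{6}$$

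This is the projective tensor norm over complex $\ell_\infty$ spaces. It is at least $\|\mathcal X\|_\infty$, with equality for rank-one tensors. The algorithm never computes it.

**Lemma 1.** *Every flow has value at most $\|\mathcal X\|_\pi^2$.*

*Proof.* Let $V_n$ be the real span of the *prefix vectors* $G_n(i_n)\cdots G_1(i_1)\boldsymbol\alpha$. Since $0\preceq F_{n,i}\preceq S_{n-1}$, induction shows that $F_{n,i}$ has range in $V_{n-1}$ and $S_n$ has range in $V_n$. In particular, every flow of a zero tensor has value zero.

Otherwise take a decomposition (6) with $\gamma=\sum_s\gamma_s=\|\mathcal X\|_\pi$. For $\boldsymbol a\in V_n$, let $P_n(\boldsymbol a)$ be the minimum of $\sum_s\gamma_s|\xi_s|^2$ over complex $\xi$ satisfying

$$\sum_s\gamma_s\xi_s\prod_{l>n}u_s^{(l)}(i_l)=\boldsymbol\beta^TG_N(i_N)\cdots G_{n+1}(i_{n+1})\boldsymbol a\quad\text{for all }i_{n+1},\dots,i_N.$$

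By Eq.(6), this system is solvable for prefix vectors, and hence on $V_n$. Its minimum-norm solution is linear in $\boldsymbol a$, so $P_n$ is a quadratic form.

Multiplying $\xi_s$ by $u_s^{(n)}(i)$ shows that $P_n(G_n(i)\boldsymbol a)\le P_{n-1}(\boldsymbol a)$. By Eq.(4), the trace pairing $\langle P_n,S_n\rangle$ is therefore nonincreasing in $n$. Taking $\xi_s=1$ gives $P_0(\boldsymbol\alpha)\le\gamma$. The Cauchy–Schwarz inequality gives $P_N(\boldsymbol a)\ge(\boldsymbol\beta^T\boldsymbol a)^2/\gamma$. Thus $\boldsymbol\beta^TS_N\boldsymbol\beta\le\gamma^2$. □

The next lemma is proved in Section 4.

**Lemma 2.** *There is $\Gamma=(RN)^{O(\log^3R\,\log N)}$ such that $\|\mathcal X\|_\pi\le\Gamma\|\mathcal X\|_\infty$ for every tensor of order at most $N$ with a commuting representation of size $R$.*

**Theorem 1.** *Given rational CP factors of rank $R$, or a rational commuting representation of size $R$, Algorithm 1 runs in deterministic polynomial time and has ratio*
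$$\rho=(2\Gamma)^{\lceil\log_2N\rceil}=(RN)^{O(\log^3R\,\log^2N)}.$$

*Proof.* Let $\mathcal X'$ and $\mathcal X''$ be the tensors before and after the deletions of one round. The reweighted flow is a flow of $\mathcal X''$ with value at least $\|\mathcal X'\|_\infty^2/2$. By Lemmas 1 and 2,

$$\tfrac12\|\mathcal X'\|_\infty^2\le\|\mathcal X''\|_\pi^2\le\Gamma^2\|\mathcal X''\|_\infty^2.$$

There are $\lceil\log_2N\rceil$ rounds, which gives the ratio. After the first round, every mode has at most $R^2(R+1)^2$ indices. Section 6 shows that each round takes polynomial time. □

## 4 Bounding the Gap

We prove Lemma 2 by dividing the modes into $O(\log^3R)$ blocks and replacing most blocks by actual index tuples. Section 4.3 shows that the contribution of a block is nearly nilpotent relative to its scaled-up tuples. Section 4.4 shows that an optimal product has few nearly nilpotent factors.

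### 4.1 Algebraic Setting

Take the complex unital algebra generated by the $G_n(i)$, and divide by the ideal of elements that annihilate $\boldsymbol\alpha$. The result is a commutative algebra $\mathcal A$ of dimension at most $R$, and

$$x_{\boldsymbol i}=\phi\big(g_1(i_1)\cdots g_N(i_N)\big)$$

for elements $g_n(i)\in\mathcal A$ and a linear functional $\phi$. We prove Lemma 2 for all complex tensors of this form. The class is closed under fixing indices, and every unfolding of such a tensor has matrix rank at most $R$.

A *ball* is a compact convex set closed under multiplication by complex scalars of modulus at most one. The product of balls means the convex hull of the products of their elements. We use the fact that every finite-dimensional normed space has an *Auerbach basis*: a basis of unit vectors whose coordinate functionals have norm one.

For a set $T$ of modes, put $g_T(\boldsymbol i)=\prod_{n\in T}g_n(i_n)$. Let $K_T$ be the ball of all sums $\sum_{\boldsymbol i}\omega_{\boldsymbol i}g_T(\boldsymbol i)$, where $\omega$ ranges over the dual unit ball of $\|\cdot\|_\pi$ on these modes. For any functional $\lambda$, the tensor with entries $\lambda(g_T(\boldsymbol i))$ then has $\pi$-norm $\max_{K_T}|\lambda|$. For a single mode, $K_{\{n\}}$ is the smallest ball containing all $g_n(i)$.

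Split the modes of a tensor $\mathcal Y$ into two parts, and suppose that the unfolding has rank at most $R$. Then

$$\|\mathcal Y\|_\pi\le R\max_{\omega,\omega'}|\mathcal Y(\omega,\omega')|,\tag{7}$$

where $\omega,\omega'$ range over the dual unit balls of the two parts. To see this, take an Auerbach basis $e_j$ of the column space and extend its coordinate functionals $e_j^*$ with norm one. Then $\mathcal Y=\sum_je_j\otimes\mathcal Y(e_j^*,\cdot)$.

Products of dual unit vectors have dual norm at most one. Together with Eq.(7), this gives, for disjoint $T$ and $T'$,

$$K_TK_{T'}\subseteq K_{T\cup T'}\subseteq R\,K_TK_{T'}.\tag{8}$$

### 4.2 Approximate Common Zeros

Let $\mathcal W$ be the Banach algebra of complex power series in $y_1,\dots,y_r$, where $1\le r\le R$, normed by the sum of the moduli of the coefficients. A *gauge* is a seminorm $p$ on $\mathcal W$ with

$$p(1)=1,\qquad p(fg)\le p(f)\|g\|.$$

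Thus $p(f)\le\|f\|$, and $p(c)=|c|$ for scalars $c$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $p$ be a gauge, let $z_1,\dots,z_k\in\mathcal W$ have norm at most one, and let $0<\epsilon\le1$. Put $M(k,\epsilon)=(C_0k/\epsilon^2)^k$. Then there are $\mu\in\mathbb C^k$ and a gauge $q\le M(k,\epsilon)\,p$ with $q(z_j-\mu_j)\le\epsilon$ for all $j$.*

*Proof.* Write $M=M(k,\epsilon)$. For $\nu\in\mathbb C^k$, define

$$q_\nu(f)=\inf\Big\{Mp(e)+\epsilon\sum_j\|b_j\|\ :\ f=e+\sum_j(\nu_j-z_j)b_j\Big\}.$$

This seminorm satisfies $q_\nu(fg)\le q_\nu(f)\|g\|$, $q_\nu\le Mp$ and $q_\nu(z_j-\nu_j)\le\epsilon$. If $q_\nu(1)\ge1$ for some $\nu$, take $\mu=\nu$ and $q=q_\nu/q_\nu(1)$. Otherwise every $\nu$ admits an identity

$$1=e^\nu+\sum_j(\nu_j-z_j)b_j^\nu,\qquad p(e^\nu)\le1/M,\qquad\sum_j\|b_j^\nu\|\le1/\epsilon.$$

We show that this is impossible.

*Smoothing.* Write $\bar\partial_l=\partial/\partial\bar\mu_l$. Take a smooth partition of unity $\chi_\nu(\mu)$ on $\mathbb C^k$, formed as a product of one-dimensional partitions on a grid of mesh $\epsilon/4$. We can arrange that $\max_j|\mu_j-\nu_j|\le\epsilon/2$ on the support of $\chi_\nu$, and that $\sum_\nu|\bar\partial_l\chi_\nu|=O(1/\epsilon)$.

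On that support, $s_\nu=1+\sum_j(\mu_j-\nu_j)b_j^\nu$ has a holomorphic inverse of norm at most 2. Put $e=\sum_\nu\chi_\nu s_\nu^{-1}e^\nu$ and $b_j=\sum_\nu\chi_\nu s_\nu^{-1}b_j^\nu$. These smooth functions of $\mu$ satisfy

$$1=e+\sum_j(\mu_j-z_j)b_j,\qquad p(e)\le2/M,\qquad\sum_{j,l}\|\bar\partial_lb_j\|=O(k/\epsilon^2).$$

Also $\|e\|\le1+8/\epsilon$ when all $|\mu_j|\le3$.

*Integration.* Consider the exterior algebra on $\tau_1,\sigma_1,\dots,\tau_k,\sigma_k$, with smooth $\mathcal W$-valued functions of $\mu$ as coefficients. Define an odd derivation by

$$\nabla f=\sum_l(\bar\partial_lf)\tau_l,\qquad\nabla\tau_l=0,\qquad\nabla\sigma_j=\mu_j-z_j.$$

Then $\nabla^2=0$. For a compactly supported form $F$, let $\int F$ be the Lebesgue integral of its coefficient of $\tau_1\sigma_1\cdots\tau_k\sigma_k$. That coefficient of $\nabla F$ is a sum of derivatives, so $\int\nabla F=0$.

Fix a smooth function $\chi$ on $\mathbb C$ that equals 1 on the disc of radius 2 and vanishes outside the disc of radius 3. Put

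$$\Omega=\prod_j\Big(\chi(\mu_j)+\bar\partial\chi(\mu_j)\,(\mu_j-z_j)^{-1}\tau_j\sigma_j\Big).$$

Each factor is annihilated by $\nabla$. Expanding $(\mu_j-z_j)^{-1}$ in powers of $z_j$ and applying the Cauchy–Pompeiu formula gives $\int\Omega=(-\pi)^k$.

Let $H=\sum_jb_j\sigma_j$ and $J=\sum_{j,l}(\bar\partial_lb_j)\tau_l\sigma_j$. Then $E=1-\nabla H=e-J$ satisfies $\nabla E=0$, and

$$\Omega(1-E^{k+1})=\nabla\big(\Omega H(1+E+\dots+E^k)\big).$$

Hence $\int\Omega E^{k+1}=(-\pi)^k$. Since $J^{k+1}=0$, we have $E^{k+1}=e\sum_{a=0}^kE^a(-J)^{k-a}$. Apply $p$, and bound all factors other than $e$ by the sum of the norms of their coefficients. This gives

$$\pi^k\le\frac2M(k+1)\big(Ck/\epsilon^2\big)^k$$

for an absolute constant $C$. For large $C_0$, this is a contradiction. □

The cost in Lemma 3 is exponential in $k$, so we cannot apply it to all $r$ variables. The next lemma uses only $O(\log R)$ random combinations. Put $h=\lceil\log_22R\rceil$.

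**Lemma 4.** *There is an absolute integer $C_1\ge20$ with the following property. Let $0<\eta\le(2R)^{-C_1}$. Let $\mathcal I$ be a subspace of codimension at most $R$ in the polynomials of degree at most $64h$. Suppose that a gauge $p$ satisfies $p(f)\le\eta^{C_1h^2}\|f\|$ on $\mathcal I$. Then there is $\xi\in\mathbb C^r$, with all $|\xi_j|\le2$, such that*
$$|f(\xi)|\le81R^4\eta\|f\|\quad\text{for every }f\in\mathcal I\text{ of degree at most two}.$$

*Proof.* Set

$$d=32h,\quad k=7h,\quad\epsilon=\eta^{5d+1},\quad M_2=M(2,\epsilon),\quad M_1=M(k,\epsilon/M_2).$$

Then $M_1M_2\le\eta^{-O(h^2)}$, with an implied constant independent of $C_1$. Call a gauge $q'$ *admissible* if $q'\le M_1M_2p$. For large $C_1$, every admissible gauge satisfies

$$q'(f)\le\epsilon\|f\|\quad\text{on }\mathcal I.\tag{9}$$

We also take $C_1$ large enough that $1/\eta$ exceeds each of the finitely many polynomial quantities in $R$ that occur below.

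*Step 1: a covering bound.* Let $w_0,\dots,w_k$ have degree at most two and norm at most one. Let $\Lambda(w_0,\dots,w_k)$ be the set of $\nu\in\mathbb C^{k+1}$ for which some admissible $q'$ has $q'(w_j-\nu_j)\le4\epsilon$ for all $j$. Its points have all $|\nu_j|\le2$. We claim that $\Lambda$ is covered by at most $\eta^{-6h}$ Euclidean balls of radius $\eta^4$.

Consider a Euclidean ball with center $o\in\Lambda\cup\{0\}$ and radius $s\ge\eta^4$. Suppose it contains points $\nu^0,\dots,\nu^R\in\Lambda$ at pairwise distances greater than $s/2$. Put

$$\ell(\nu)=\big(1,(\nu-o)/s\big),\qquad U_a=\ell(\nu^a)/\|\ell(\nu^a)\|_2,\qquad\ell_a(\nu)=U_a^*\ell(\nu).$$

Since $1\le\|\ell(\nu^a)\|_2\le\sqrt2$, Lagrange's identity gives $1-|U_a^*U_b|^2\ge1/16$ for $a\ne b$. Thus $|U_a^*U_b|^d\le e^{-h}\le1/(2R)$.

The $R+1$ polynomials $\ell_a(w)^d$ have degree at most $64h$. Hence some $F=\sum_ac_a\ell_a^d$ with $\max_a|c_a|=1$ has $F(w)\in\mathcal I$. Choose $b$ with $|c_b|=1$. Then $|F(\nu^b)|\ge1-R/(2R)=1/2$.

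On the other hand, let $q'$ witness that $\nu^b\in\Lambda$. We have

$$\|\ell_a(w)\|\le1+3\sqrt{k+1}/s\le\eta^{-5},\qquad q'\big(\ell_a(w)-\ell_a(\nu^b)\big)\le\eta^{-5}\epsilon.$$

Factoring the differences of $d$-th powers and using Eq.(9), we get

$$|F(\nu^b)|\le q'(F(w))+q'\big(F(w)-F(\nu^b)\big)\le(R+1)(d+1)\eta<1/2.$$

This is a contradiction. So the part of $\Lambda$ in the ball is covered by at most $R$ balls of radius $s/2$ centered in $\Lambda$. Start from the ball of radius $1/\eta$ about the origin. At most $6\log_2(1/\eta)$ halvings prove the claim.

*Step 2: random combinations.* Let $m\le3R^2$ be the number of monomials of degree at most two. Choose an Auerbach basis of the polynomials in $\mathcal I$ of degree at most two. Let $\mathcal T$ consist of $0$, the $m$ monomials, and the successive partial sums of the monomial expansion of each basis polynomial. Then $|\mathcal T|\le m^2+m+1$, and all its members have norm at most one.

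Draw $\zeta_{j,w}$ independently and uniformly from the complex disc of radius $\eta$, and put

$$z_j=\sum_{w\in\mathcal T}\zeta_{j,w}w,\qquad j\in[k].$$

These elements and their subsums have norm at most one. For $w\in\mathcal T$, the set

$$\Lambda_w=\Lambda(w,\ z_1-\zeta_{1,w}w,\ \dots,\ z_k-\zeta_{k,w}w)$$

does not depend on $\zeta_w=(\zeta_{j,w})_j$. Call $\zeta_w$ *bad* if there are $\nu,\nu'\in\Lambda_w$ with

$$|\nu_0-\nu_0'|>\eta,\qquad\nu_j-\nu_j'=-\zeta_{j,w}(\nu_0-\nu_0')\quad\text{for all }j\in[k].$$

Fix the two covering balls that contain $\nu$ and $\nu'$. Each coordinate of $\nu-\nu'$ is then determined within $4\eta^4$. Hence each $\zeta_{j,w}$ is determined within $8\eta^3\le\eta^2$, an event of probability at most $\eta^{2k}$. The union bound over all $w$ and all pairs of balls is $|\mathcal T|\eta^{-12h}\eta^{14h}<1$. Fix a choice for which no $\zeta_w$ is bad.

*Step 3: consistent values.* Lemma 3 gives $\mu$ and a gauge $q\le M_1p$ with $q(z_j-\mu_j)\le\epsilon/M_2$. Call $v\in\mathbb C$ a *value* of $w\in\mathcal T$ if $q'(w-v)\le3\epsilon$ for some gauge $q'\le M_2q$.

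Such a gauge is admissible, and it witnesses that $(v,\mu-v\zeta_w)\in\Lambda_w$. Therefore values have modulus at most 2, and any two values of $w$ differ by at most $\eta$.

For $w,w'\in\mathcal T$, apply Lemma 3 to $q$ and this pair. We obtain one gauge $q'\le M_2q$ with $q'(w-v)\le\epsilon$ and $q'(w'-v')\le\epsilon$. So $v$ and $v'$ are values. If $ww'\in\mathcal T$, then $vv'$ is a value of $ww'$. If $w+cw'\in\mathcal T$ and $|c|\le1$, then $v+cv'$ is a value of $w+cw'$.

Pick a value $v(w)$ for each $w\in\mathcal T$. In these two cases, it follows that

$$|v(ww')-v(w)v(w')|\le5\eta,\qquad|v(w+cw')-v(w)-cv(w')|\le3\eta.$$

Also $|v(0)|\le\eta$ and $|v(1)-1|\le\eta$.

Put $\xi_j=v(y_j)$. Following the partial sums of a basis polynomial $f$ gives $|v(f)-f(\xi)|\le(3m+6)\eta$. Eq.(9) gives $|v(f)|\le4\epsilon\le\eta$. Thus $|f(\xi)|\le9m\eta$. Expanding in the Auerbach basis costs a further factor $m$, and $9m^2\le81R^4$. □

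### 4.3 Blocks Are Nearly Nilpotent

Fix the parameters

$$\Delta=128h+C_1^2h^2,\qquad B=\Delta h,\qquad Q=16NR^2B.$$

For a nonempty set $T$ of modes, let $\hat K_T$ be the smallest ball containing $K_T$ and all the elements $Q^3g_T(\boldsymbol i)$.

**Lemma 5.** *Every $u\in K_T$ satisfies $u^\Delta\in Q^{-\Delta}\hat K_T^\Delta$.*

*Proof.* Suppose not. By separation, there is a functional $\psi$ with $\psi(u^\Delta)=1$ and $|\psi|\le Q^\Delta$ on $\hat K_T^\Delta$. We use it to build a tensor that is almost of rank one, but whose two norms are far apart.

Let $e_1,\dots,e_r$ be an Auerbach basis of the span of $\hat K_T$, normed by this ball. Define a bounded functional on $\mathcal W$ by

$$\Phi(y^a)=Q^{-2|a|}\,\psi\big(e^au^{\Delta-|a|}\big)\quad\text{for }|a|\le\Delta,$$

and by zero on the other monomials. Here $a$ is a multi-index. Then $|\Phi(y^a)|\le Q^{\Delta-2|a|}$. The seminorm $p_0(f)=\sup_a|\Phi(fy^a)|$ has $p_0(1)\ge1$, and $p=p_0/p_0(1)$ is a gauge.

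On polynomials of degree at most $64h$, consider the linear map $y^a\mapsto Q^{-2|a|}e^au^{64h-|a|}$ into $\mathcal A$. Its kernel $\mathcal I$ has codimension at most $R$. For $f\in\mathcal I$, we have $\Phi(fy^a)=0$ whenever $|a|\le\Delta-64h$. Hence

$$p(f)\le Q^{128h-\Delta}\|f\|=\eta^{C_1h^2}\|f\|,\qquad\eta=Q^{-C_1}.$$

Let $\xi$ be given by Lemma 4. For $w=\sum_jc_je_j$, put $\hat w=Q^2\sum_jc_jy_j$ and $\lambda(w)=\hat w(\xi)$. Extend $\lambda$ linearly to $\mathcal A$. On $\hat K_T$, we have $\|\hat w\|\le RQ^2$ and $|\lambda(w)|\le2RQ^2$.

The polynomial $\hat u-1$ lies in $\mathcal I$. So does $\hat w_1\hat w_2-\hat w_3\hat w_4$ whenever $w_1,\dots,w_4\in\hat K_T$ and $w_1w_2=w_3w_4$. These polynomials have norm at most $2R^2Q^4$, and $162R^6Q^4\eta\le1/Q$. Therefore

$$|\lambda(u)|\ge\tfrac12,\qquad|\lambda(w_1)\lambda(w_2)-\lambda(w_3)\lambda(w_4)|\le1/Q.\tag{10}$$

Let $\mathcal Y$ have entries $\lambda(g_T(\boldsymbol i))$. Since $u\in K_T$ and $Q^3g_T(\boldsymbol i)\in\hat K_T$,

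$$\|\mathcal Y\|_\pi\ge\tfrac12,\qquad\|\mathcal Y\|_\infty\le2R/Q\le\tfrac18.\tag{11}$$

This is already impossible if $|T|=1$. Otherwise fix $n\in T$ and split $T$ into $\{n\}$ and the rest. Let $\kappa=\mathcal Y(\omega_0,\omega_0')$ attain the maximum in Eq.(7), so that $\kappa\ge1/(2R)$.

Each $\mathcal Y(\omega,\omega')$ equals $\lambda(ww')$, where $w\in K_{\{n\}}$ corresponds to $\omega$ and $w'\in K_{T\setminus\{n\}}$ to $\omega'$. Commutativity gives $(ww')(w_0w_0')=(ww_0')(w_0w')$. So Eqs.(8) and (10) yield

$$\big|\mathcal Y(\omega,\omega')-\mathcal Y(\omega,\omega_0')\mathcal Y(\omega_0,\omega')/\kappa\big|\le2R/Q.$$

The subtracted tensor is $\Pi_n\mathcal Y$, where $\Pi_n\boldsymbol v=\omega_0(\boldsymbol v)\mathcal Y(\cdot,\omega_0')/\kappa$ is a rank-one contraction on mode $n$. The unfolding of $(I-\Pi_n)\mathcal Y$ has rank at most $R$. Thus Eq.(7) gives $\|\mathcal Y-\Pi_n\mathcal Y\|_\pi\le2R^2/Q$.

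Applying all the $\Pi_n$ produces a tensor $\mathcal Y'$ of rank at most one. By telescoping, $\|\mathcal Y-\mathcal Y'\|_\pi\le2NR^2/Q\le1/8$. Hence

$$\|\mathcal Y\|_\infty\ge\|\mathcal Y'\|_\infty-\tfrac18=\|\mathcal Y'\|_\pi-\tfrac18\ge\tfrac14,$$

contradicting Eq.(11). □

### 4.4 Halving the Order

**Lemma 6.** *Let $K_1,\dots,K_B$ be balls in $\mathcal A$, and let $u_b\in K_b$ satisfy $u_b^\Delta\in Q^{-\Delta}K_b^\Delta$. Then no functional $\phi$ satisfies both $\phi(u_1\cdots u_B)=1$ and $|\phi|\le1$ on $K_1\cdots K_B$.*

*Proof.* Put $m=2R+1$ and $D=\Delta^m$. Fix $b$. By Carathéodory's theorem,

$$u_b^\Delta=\sum_{j=1}^m\prod_{a\in\mathbb Z_\Delta}w_{j,a},\qquad w_{j,a}\in K_b/Q.$$

Let $\theta$ be a primitive $\Delta$-th root of unity. On basis vectors $\boldsymbol e_s$ indexed by $s\in\mathbb Z_\Delta^m$, define $D\times D$ matrices over $\mathcal A$ by

$$W_j\boldsymbol e_s=\theta^{s_1+\dots+s_{j-1}}\,w_{j,s_j}\,\boldsymbol e_{s-1_j},$$

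where $1_j$ is the $j$-th unit vector. Then $W_j^\Delta=\prod_aw_{j,a}\cdot I$, and $W_jW_l=\theta W_lW_j$ for $j<l$. The intermediate Gaussian binomial coefficients of order $\Delta$ vanish at $\theta$. So $W=\sum_jW_j$ satisfies $W^\Delta=\sum_jW_j^\Delta=u_b^\Delta I$. Put $Z_b=u_bI-W$.

The $\Delta$ matrices $u_bI-\theta^aW$ have product zero. They are conjugate to each other by powers of $\mathrm{diag}(\theta^{s_1+\dots+s_m})$. For any finite-dimensional $\mathcal A$-module $\mathcal M$, the kernel of $Z_b$ on $\mathcal M^D$ therefore has dimension at least $D\dim\mathcal M/\Delta$. Its image is an $\mathcal A$-module of dimension at most $(1-1/\Delta)D\dim\mathcal M$.

Apply this for $b=1,\dots,B$, starting with $\mathcal M=\mathcal A$ and passing to the image each time. The image of $Z=Z_1\otimes\cdots\otimes Z_B$ on $\mathcal A^{D^B}$ has dimension at most

$$R(1-1/\Delta)^BD^B\le Re^{-h}D^B<D^B.$$

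The scalar matrix $\phi(Z)$, formed entrywise, factors through this image. Hence it is singular.

Now suppose that $\phi$ has both stated properties. Each row of $Z_b$ contains $u_b$ on the diagonal and at most $m$ other nonzero entries, all in $K_b/Q$. So $\phi(Z)$ has ones on the diagonal, and its off-diagonal absolute row sums are at most

$$(1+m/Q)^B-1\le e^{1/2}-1<1.$$

Such a matrix is invertible, a contradiction. □

*Proof of Lemma 2.* Let $\mathcal X\ne0$ have order $n\le N$. If $n\le4B$, repeated use of Eq.(8) down to single modes gives $\|\mathcal X\|_\pi\le R^{4B}\|\mathcal X\|_\infty$.

Otherwise divide the modes into $4B$ nonempty blocks $T_b$ of size at most $\lceil n/(4B)\rceil$. Choose $u_b\in\hat K_{T_b}$ to maximize $|\phi(u_1\cdots u_{4B})|$. By Eq.(8), this maximum is at least $R^{-4B}\|\mathcal X\|_\pi>0$. By multilinearity, we may assume that each $u_b$ either lies in $K_{T_b}$ or has the form $Q^3g_{T_b}(\boldsymbol i)$.

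Fewer than $B$ of the $u_b$ lie in $K_{T_b}$. Otherwise, keep $B$ of these, absorb the remaining factors into $\phi$, and normalize. Lemmas 5 and 6 then give a contradiction.

The blocks with $u_b\in K_{T_b}$ thus contain at most $n/4+B\le n/2$ modes. Every other block specifies actual indices. Fixing them gives a slice $\mathcal X'$ of order at most $n/2$, possibly a scalar. The first inclusion in Eq.(8) gives

$$\|\mathcal X\|_\pi\le(RQ^3)^{4B}\|\mathcal X'\|_\pi.$$

Since $\|\mathcal X'\|_\infty\le\|\mathcal X\|_\infty$, iteration proves the lemma with $\Gamma=(RQ^3)^{4B(1+\log_2N)}$. Finally, $B=O(\log^3R)$ and $Q=(RN)^{O(1)}$. □

## 5 Search for Recommender Systems

We now treat the two tasks considered by Lu *et al.* [2017]: extracting several top entries and sharing work among users. Let $\rho$ be the ratio in Theorem 1, and let $|x|_{(j)}$ be the $j$-th largest magnitude in $\mathcal X$.

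**Theorem 2.** *For an input as in Theorem 1 and $t\le\prod_nL_n$, one can list $t$ distinct tuples in time polynomial in $t$ and the input size, such that the $j$-th has magnitude at least $|x|_{(j)}/\rho$. If exactly $t'$ entries have magnitude at least $|x|_{(t)}/\rho$, the first $t'$ tuples listed contain the exact top $t$ by magnitude.*

*Proof.* We use the method of Lawler [1972]. Keep a partition of the unlisted tuples into Cartesian products of index sets, and run Algorithm 1 on each part. In a zero part, take any tuple. List the best candidate. Then split the rest of its part into at most $N$ products, according to the first mode that differs from the candidate.

Each listed tuple is within $\rho$ of the best unlisted one, which proves the first claim. As long as a top-$t$ entry remains unlisted, every listed tuple is among the $t'$ specified entries. This proves the second claim. □

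A user with factor vector $\boldsymbol u\in\mathbb R^R$ has scores $\langle\boldsymbol u,\boldsymbol v_{\boldsymbol i}\rangle$, where $\boldsymbol v_{\boldsymbol i}$ is the entrywise product of the selected rows of the other factor matrices.

**Theorem 3.** *From rational CP factors, one can compute in polynomial time a pool of at most $R$ tuples with the following property. For every $\boldsymbol u\in\mathbb R^R$, some tuple in the pool has score magnitude at least $\max_{\boldsymbol i}|\langle\boldsymbol u,\boldsymbol v_{\boldsymbol i}\rangle|/(2R\rho)$.*

*Proof.* We build a barycentric spanner as in [Awerbuch and Kleinberg, 2008]. Start with tuples whose vectors form a basis of the span of all $\boldsymbol v_{\boldsymbol i}$, found as in Section 6. The $j$-th coordinate of $\boldsymbol v_{\boldsymbol i}$ in this basis is a CP tensor of rank at most $R$. Run Algorithm 1 on it. If the returned magnitude exceeds 2, replace the $j$-th basis tuple by the returned tuple.

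Each replacement more than doubles a fixed nonzero maximal minor of the basis in absolute value. That minor always has polynomial bit length, so there are polynomially many replacements. At the end, every coordinate of every $\boldsymbol v_{\boldsymbol i}$ has magnitude at most $2\rho$. Expanding $\langle\boldsymbol u,\boldsymbol v_{\boldsymbol i}\rangle$ in the basis proves the claim. □

## 6 Implementation Details

We use the following consequence of the ellipsoid method [Grötschel *et al.*, 1988; de Klerk and Vallentin, 2016]. Suppose a rational semidefinite program has a known rational feasible point. Suppose also that, within the affine space of its equality constraints, the feasible set lies between balls of known radii $r_0$ and $r_1$ about that point. Then an exactly feasible rational solution with additive error $\delta$ can be found in time polynomial in the size of these data, $\log(r_1/r_0)$ and $\log(1/\delta)$.

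To meet these conditions, compute a basis matrix $E_n$ of each space $V_n$ from Lemma 1, by selecting independent columns among those of the matrices $G_n(i)E_{n-1}$. These columns are prefix vectors, so they have polynomial bit length. The tensor is zero exactly when $\boldsymbol\beta^TE_N=0$.

Every flow can be written as $F_{n,i}=E_{n-1}Y_{n,i}E_{n-1}^T$ with $Y_{n,i}\succeq0$. We take the $Y_{n,i}$ as variables.

- For the uniform flow $F_{n,i}=S_{n-1}/L_n$, the range of $S_n$ is all of $V_n$. Its matrices $Y_{n,i}$ are positive definite and have polynomial bit length. Their eigenvalues are thus at least $2^{-\mathrm{poly}}$, which gives $r_0$.
- Every flow has $\operatorname{tr}S_n\le\max_i\|G_n(i)\|_2^2\operatorname{tr}S_{n-1}$. This gives $r_1\le2^{\mathrm{poly}}$.
- A nonzero entry has magnitude at least $2^{-\mathrm{poly}}$. So some $\delta=2^{-\mathrm{poly}}$ guarantees half the optimal value.

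Eq.(5) is then a rational linear program. In later rounds, every matrix is a product of at most $N$ input matrices. Bit lengths therefore stay polynomial throughout Algorithm 1.

## 7 Lower Bounds

### 7.1 Necessity of the Assumptions

Three elementary reductions explain the form of Theorem 1.

*A polynomial loss is necessary.* Given a graph on $[R]$, create a mode for each edge $\{r,r'\}$. Give it two all-ones rows, with a zero placed at $r$ in the first and at $r'$ in the second. The largest entry is the independence number. Approximating that number within $R^{1-\epsilon}$ is NP-hard for every fixed $\epsilon>0$ [Zuckerman, 2007].

*Commutativity is necessary.* The outer product of $k$ copies of this tensor has the form (3), with matrices of the same size that need not commute. Ratio $2^k$ for the product gives ratio 2 for one of the copies. Taking $k=R$ rules out Eq.(2) for general matrices unless P = NP.

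*Magnitudes are necessary.* It is NP-hard to decide whether given positive integers can be split into two groups with equal products $P=P'$ [Ng *et al.*, 2010]. Since $PP'$ is constant, the tensor $\frac12-(P-P')^2$, indexed by splits, has rank at most three. It has a positive entry exactly when such a split exists. So no finite ratio is possible for the signed maximum unless P = NP.

### 7.2 No Polynomial Ratio for Commuting Representations

**Theorem 4.** *Assume ETH. For every constant $C$, no deterministic polynomial-time algorithm has ratio $(RN)^C$ on rational commuting representations.*

*Proof.* A label cover instance is a bipartite graph with edge set $E$ and a map $\pi_e:\Sigma\to\mathbb Z_q$ on each edge. An edge is satisfied when $\pi_e$ sends its left label to its right label. For every fixed $\delta>0$, Moshkovitz and Raz [2010] give a polynomial-time reduction from 3SAT of size $z$ to label cover with constant alphabets and $|E|\le z^{1+o(1)}$. If the formula is satisfiable, all edges can be satisfied. Otherwise at most $\delta|E|$ can. We choose $\delta$ with $2e\delta<16^{-2C}$.

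*The tensor.* Delete isolated vertices. Create one mode for each left vertex $n$, indexed by its label $i_n$. For a right vertex $v$, let $f_{v,a}$ be the fraction of its edges $(n,v)$ whose map sends $i_n$ to $a$.

Put $s=\lceil\sqrt{|E|}\rceil$ and $m=sq$. Assign edges cyclically to the cells of an $s\times s$ grid, so that each edge receives at most $2s^2/|E|$ cells. In a cell whose edge has right endpoint $v$, place the circulant matrix with first row $(f_{v,a})_{a\in\mathbb Z_q}$. This defines an $m\times m$ matrix $F(\boldsymbol i)$. For $\sigma\in\{\pm1\}^{m\times m}$, set

$$x^\sigma_{\boldsymbol i}=\det\big(\sigma\odot F(\boldsymbol i)\big),$$

where $\odot$ is the entrywise product.

*The representation.* The matrix $\sigma\odot F(\boldsymbol i)$ has the form $\sum_nY_n(i_n)$. Take the even part of the exterior algebra on $c_1,d_1,\dots,c_m,d_m$. It is commutative and has dimension $R\le4^m$. Let $G_n(i)$ be multiplication by

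$$\exp\Big(\sum_{a,b}Y_n(i)_{ab}\,c_ad_b\Big),$$

which is a finite sum with rational coefficients. The coefficient of $c_1d_1\cdots c_md_m$ in the product of these elements is $x^\sigma_{\boldsymbol i}$. Representations of determinants of this kind are known; see [Bhargava and Tengse, 2024]. This one can be written down in time $2^{O(m)}$. Since $N\le|E|\le4^m$, we have $RN\le16^m$.

*Unsatisfiable case.* Fix $\boldsymbol i$, and give each right vertex its most frequent projected label. This satisfies $\sum_{(n,v)\in E}\max_af_{v,a}$ edges, which is at most $\delta|E|$. Since $\sum_af_{v,a}^2\le\max_af_{v,a}$, the squared Frobenius norm of $F(\boldsymbol i)$ is at most $2\delta qs^2$. The arithmetic–geometric mean inequality for the squared singular values gives

$$(x^\sigma_{\boldsymbol i})^2\le(2\delta s)^m\quad\text{for all }\sigma\text{ and }\boldsymbol i.$$

*Satisfiable case.* For a satisfying labeling $\boldsymbol i$, every block is a permutation matrix. So $F(\boldsymbol i)$ is a zero-one matrix and $F(\boldsymbol i)/s$ is doubly stochastic. A doubly stochastic $m\times m$ matrix has permanent at least $m!/m^m$ [Egorychev, 1981]. Hence $\operatorname{per}F(\boldsymbol i)\ge(s/e)^m$.

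Let $\sigma$ range over an explicit $2m$-wise independent family of uniform signs, which can be taken of size $m^{O(m)}$ [Alon *et al.*, 1986]. The cross terms between distinct permutations average to zero. Thus the mean of $(x^\sigma_{\boldsymbol i})^2$ equals $\operatorname{per}F(\boldsymbol i)$. For some $\sigma$, the supposed algorithm therefore returns an entry whose square is at least

$$16^{-2Cm}(s/e)^m>(2\delta s)^m.$$

Running it for every $\sigma$ in the family decides 3SAT in time $m^{O(m)}+\mathrm{poly}(z)\le2^{z^{1/2+o(1)}}$. By the sparsification lemma [Impagliazzo *et al.*, 2001], this contradicts ETH. □

## 8 Conclusion

The largest magnitude in a signed CP tensor can be approximated, and an entry attaining the approximation found, in polynomial time with a quasi-polynomial ratio. The same holds for commuting representations, where a superpolynomial ratio is unavoidable under ETH. The matrices in that lower bound are not diagonal, so it does not apply to CP factors. For those, the best polynomial-time ratio lies between $R^{1-\epsilon}$ and Eq.(2) unless P = NP, and we leave this gap open.
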